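# Convergence and divergence of Wigner–Ville spectra for Hölder transfer functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the convergence of the Wigner–Ville spectra of a locally stationary time series to its evolutionary spectrum $|A|^2$. The series is built directly from a transfer function $A$ which is Hölder continuous of order $\alpha$. Convergence is uniform for $\alpha=1$, and it can fail at some points for every $\alpha<1$. It is guaranteed at every time, for almost every frequency, exactly when $\alpha>1/2$. For $1/2<\alpha<1$ the exceptional frequencies have Hausdorff dimension at most $2-2\alpha$, and this value is attained. Mean-square convergence over the time–frequency plane is guaranteed exactly when $\alpha>1/4$.

Our main example is a positive spectrum with $\alpha=1/3$ whose Wigner–Ville spectra diverge almost everywhere in the plane. In the other direction, Fourier restriction to the hyperbolic paraboloid gives convergence almost everywhere for $\alpha>5/12$. If the restriction conjecture holds for this surface, then $1/3$ is the exact threshold for the Wigner–Ville spectrum with unrounded time points.

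## 1 Introduction

The evolutionary spectrum $f=|A|^2$ of a locally stationary process is defined through a transfer function $A$, which is not observed. Its interpretation as the spectrum of the process rests on a limit theorem: the Wigner–Ville spectrum $f_T$, which depends only on the covariances, tends to $f$ as the sample size $T$ grows. Von Sachs and Schneider [13] use this to justify $f$ as the target of their wavelet estimator.

They quote Dahlhaus' theorem [5, Theorem 2.2] that $f_T(u,\cdot)\to f(u,\cdot)$ in mean square, at each time $u$, if $A$ is Hölder of order $\alpha>1/2$. In their Remark 3.3 they add two statements for processes built directly from $A$. First, bounded partial derivatives give convergence almost everywhere; no proof is given. Secondly, continuity and bounded variation give convergence in an $L_2$ sense, for which they refer to [10]. Related limit theorems, under other conditions or for other models, are found in [1], [2] and [6]. We know of no earlier pointwise result under a Hölder condition alone, and of no earlier example of divergence.

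Here we ask how far these statements can be improved. Our results for Hölder exponents $0<\alpha\le1$ are as follows.

| Mode of convergence of $f_T$ to $f$ | Holds for all $A$ if | Fails for some $A$ if |
|---|---|---|
| everywhere, or uniformly | $\alpha=1$ | $\alpha<1$ |
| at every time, for almost every frequency | $\alpha>1/2$ | $\alpha\le1/2$ |
| almost everywhere in the plane | $\alpha>5/12$ | $\alpha\le1/3$ |
| in mean square over the plane | $\alpha>1/4$ | $\alpha\le1/4$ |

In the second line, for $1/2<\alpha<1$, the largest possible dimension of the set of exceptional frequencies is $2-2\alpha$. In all our examples $A=\sqrt f$ is strictly positive, so neither a phase nor a zero of the spectrum is responsible for the divergence. The results concern the limit that gives $f$ its meaning. They do not affect the risk bounds in [13].

The third line has a gap. If the time points in the definition of $f_T$ are not rounded to integers, $5/12$ improves to $4/11$. Conditionally on the restriction conjecture for the hyperbolic paraboloid, these two numbers become $2/5$ and $1/3$, and the latter matches our example.

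The link with restriction theory comes from linearization. Around white noise, the map $A\mapsto f_T$ is essentially the non-elliptic Schrödinger group at time $1/(2T)$. Our question is therefore a relative of Carleson's convergence problem [3]. For this group and data in $H^s(\mathbb R^2)$, Rogers, Vargas and Vega [12] showed that the critical exponent is $1/2$. To go below $1/2$ we use boundedness of the data, through the passage from restriction to local smoothing due, in the elliptic case, to Rogers [11].

Our examples combine three classical devices: focusing chirps, travelling wave packets as in [4] and [12], and randomization as in [14]. The additional idea is to place many narrow-band chirps side by side, so that their moving foci sweep the plane as $T$ varies.

Section 2 collects the estimates for the Schrödinger group, and Section 3 recalls the model. Section 4 proves the convergence theorems. Section 5 constructs the examples.

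## 2 A non-elliptic Schrödinger group

### 2.1 Band-limited functions on $\mathbb R\times\mathbb T$

We write $\mathbb T=\mathbb R/\mathbb Z$, $\Omega=(0,1)\times\mathbb T$ and $e(x)=\exp(2\pi ix)$. The distance from $\lambda$ to $\mathbb Z$ is $\|\lambda\|$. The letters $K,K',R$ denote powers of two, at least $1$. Constants in $\lesssim$ and $O(\cdot)$ never depend on these or on $T$. We fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

For a function $g$ on $\mathbb R\times\mathbb T$ put
$$c_g(v,s)=\int_{\mathbb T}g(v,\mu)\,e(\mu s)\,d\mu,\qquad s\in\mathbb Z .$$
Let $\mathcal G_{K,R}$ be the set of $g$ with $|g|\le1$ whose Fourier transform is supported in
$$|\xi_1|\le2K,\qquad|\xi_2|\le\min(2K,8R).$$
For such $g$ define
$$U_\tau g(x,\lambda)=\sum_s c_g(x+s\tau,s)\,e(-\lambda s).\tag{2.1}$$
This is the Fourier multiplier $e(-\tau\xi_1\xi_2)$, so that $\partial_\tau U_\tau g=\frac{i}{2\pi}\partial_x\partial_\lambda U_\tau g$. We use it for $\tau\in\Theta=[\frac1{4R},\frac1{2R}]$.

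For each $g\in\mathcal G_{K,R}$ there are $g_1,\dots,g_4\in\mathcal G_{K,R}$ such that, for $q\ge1$ and every interval $J$ of length at least $1/K$,
$$\sup_{\tau\in\Theta}|U_\tau g(x,\lambda)|^q\lesssim KR\sum_i\int_\Theta|U_\tau g_i(x,\lambda)|^q\,d\tau,\tag{2.2}$$
$$\sup_{x\in J,\ \tau\in\Theta}|U_\tau g(x,\lambda)|^q\lesssim K^2R\sum_i\int_J\int_\Theta|U_\tau g_i(x,\lambda)|^q\,d\tau\,dx.\tag{2.3}$$
Indeed, on an interval of length $a$, $\sup|F|$ is at most the mean of $|F|+a|F'|$. Cut $\Theta$ into $K$ equal parts, and cut $J$ into parts of length between $1/K$ and $2/K$. Apply the inequality in one or both variables, followed by Jensen's inequality. By Bernstein's inequality, $K^{-1}\partial_x$ and $(KR)^{-1}\partial_x\partial_\lambda$ map $\mathcal G_{K,R}$ into a fixed multiple of itself. This supplies the $g_i$.

### 2.2 A consequence of Fourier restriction

For a bounded function $H$ on $[-1,1]^2$ let
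$$EH(y)=\int_{[-1,1]^2}H(w)\,e(y_1w_1+y_2w_2+y_3w_1w_2)\,dw .$$
For $3<p\le4$ we consider the following statement.

**(R$_p$)** $\quad\|EH\|_{L_p(\mathbb R^3)}\le C_p\|H\|_\infty$ for all bounded $H$.

Demeter and Wu [7, Theorem 1.11] proved (R$_p$) for $p>22/7$, even with $\|H\|_p$ on the right. Stein's restriction conjecture for this surface gives (R$_p$) for all $p>3$. That problem is the subject of the very recent preprint [16], which we have not verified and do not use. Whenever we need the full range, we state it as a hypothesis.

**Lemma 2.1:** *Assume (R$_p$). Then, for $g\in\mathcal G_{K,R}$,*
$$R\int_\Theta\int_{-3}^3\int_{\mathbb T}|U_\tau g|^p\,d\lambda\,dx\,d\tau\lesssim K^{p-3}.$$

**Proof:** We follow the method of [11]. Put $G(z)=g(z_1/K,z_2/R)$ on $\mathbb R^2$, and $t=KR\tau\in[K/4,K/2]$. Then $U_\tau g(x,\lambda)=(k_t*G)(Kx,R\lambda)$, where
$$\hat k_t(\xi)=\chi(\xi_1/9)\,\chi(\xi_2/9)\,e(-t\xi_1\xi_2).$$
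By periodicity in $\lambda$, the expression in the lemma is a constant times the mean of $|k_t*G|^p$ over $t$ and over $z\in[-3K,3K]\times[0,KR]$. This rectangle is tiled by squares of side $K$. It suffices to bound the mean over one such square $Q$, and by translation we may centre $Q$ at the origin.

Integration by parts gives $|k_t(z)|\lesssim|z|^{-3}$ for $|z|\ge CK$. Let $a=(C+1)K$, and let $G_1$ be the restriction of $G$ to $[-a,a]^2$. Then $|k_t*(G-G_1)|\lesssim1$ on $Q$.

The multiplier $e(-t\xi_1\xi_2)$ has kernel $t^{-1}e(z_1z_2/t)$. Hence $k_t*G_1$ is the convolution of a fixed integrable function with a function of modulus
$$\frac1t\Big|\int G_1(w)\,e\Big(\frac{w_1w_2-z_2w_1-z_1w_2}{t}\Big)dw\Big|=\frac{a^2}{t}\Big|EH\Big(-\frac{az_2}t,-\frac{az_1}t,\frac{a^2}t\Big)\Big|,$$
where $H(w)=G(aw)$. The change of variables on the right has Jacobian $(a/t)^4\asymp1$. So (R$_p$) gives
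$$\int_{K/4}^{K/2}\int_{\mathbb R^2}|k_t*G_1|^p\,dz\,dt\lesssim K^p .$$
Divide by the volume $K^3/4$ of $Q\times[K/4,K/2]$. ■

## 3 Wigner–Ville spectra of locally stationary processes

We work in the subclass of Dahlhaus' model singled out in [13, Remark 3.3].

**Definition 3.1:** *For $0<\alpha\le1$, let $\mathrm{Lip}(\alpha)$ consist of the functions $A$ on $[0,1]\times\mathbb T$ with $A(u,-\lambda)=\overline{A(u,\lambda)}$ and $|A(z)-A(z')|\le C|z-z'|^\alpha$ for some $C$. We put $A(u,\cdot)=A(0,\cdot)$ for $u<0$ and $A(u,\cdot)=A(1,\cdot)$ for $u>1$. The process with transfer function $A$ is*
$$X_{t,T}=\int_{-1/2}^{1/2}A(t/T,\mu)\,e(\mu t)\,d\xi(\mu),\tag{3.1}$$
*where $\xi$ is the spectral process of a real white noise with variance one. Its evolutionary spectrum is $f=|A|^2$.*

Only covariances will matter, so we make no further assumption on the distribution.

**Definition 3.2:** *For $(u,\lambda)\in\Omega$ let $v_s=\lfloor uT+s/2\rfloor/T$ and*
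$$\gamma_T(u,s)=\operatorname{cov}\{X_{Tv_s,T};X_{Tv_{-s},T}\}=\int_{\mathbb T}A(v_s,\mu)\overline{A(v_{-s},\mu)}\,e(\mu s)\,d\mu .$$
*The Wigner–Ville spectrum is*
$$f_T(u,\lambda)=\sum_{s\in\mathbb Z}\gamma_T(u,s)\,e(-\lambda s).\tag{3.2}$$
*The unrounded Wigner–Ville spectrum is given by the same formulas with $v_s=u+s/(2T)$, where (3.1) is evaluated at real times.*

The rounded version is equation (3.3) of [13]. **Every statement below applies to both versions unless we distinguish them.** In both, $v_s=u+s/(2T)+O(1/T)$ and $T(v_s-v_{-s})=s$.

**Remark 3.3** In the rounded version, $n=T(v_s+v_{-s})$ is the element of
$$\mathcal N_T(u)=\{\lfloor2uT\rfloor-1,\ \lfloor2uT\rfloor\}$$
which has the parity of $s$. Thus $v_{\pm s}=x\pm s/(2T)$, where $x=n/(2T)$ lies in $[-1,1]$ and $|x-u|\le1/T$. In the unrounded version the same holds with $x=u$.

**Remark 3.4** Let $R\le T<2R$. For $|s|\ge4R$, the numbers $\gamma_T(u,s)$ are Fourier coefficients of the fixed Hölder function $A(1,\cdot)\overline{A(0,\cdot)}$ or of its complex conjugate. Both halves of the Fourier series of a Hölder function converge uniformly, by the theorems of Dini–Lipschitz and Privalov [15]. Hence (3.2) converges. By partial summation, uniformly on $\Omega$,
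$$f_T(u,\lambda)=\sum_s\chi\Big(\frac{s}{4R}\Big)\gamma_T(u,s)\,e(-\lambda s)+o(1).\tag{3.3}$$

## 4 Convergence to the evolutionary spectrum

Throughout this section $R\le T<2R$.

### 4.1 Lipschitz transfer functions

We first show that, under the assumption of [13, Remark 3.3], there is no exceptional set.

**Theorem 4.1:** *If $A\in\mathrm{Lip}(1)$, then $f_T\to f$ uniformly on $\Omega$.*

**Proof:** For $|x|\le1$ put $F_x(w,\mu)=A(x+w,\mu)\overline{A(x-w,\mu)}$. The gradients $\nabla F_x$ are uniformly bounded. By the product rule and continuity of translation, they form a compact subset of $L_2([-9,9]\times\mathbb T)$. Therefore
$$\varepsilon(S)^2:=\sup_{|x|\le1}\int_{-9}^9\sum_{|s|\ge S}|c_{\nabla F_x}(w,s)|^2\,dw\longrightarrow0\qquad(S\to\infty).$$

By Remark 3.3, $\gamma_T(u,s)=c_{F_x}(s/(2T),s)$, where $x$ takes at most two values as $s$ varies. For $s\ne0$ let $J_s$ be the interval of length $1/|s|$ centred at $s/(2T)$. Then
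$$|c_{F_x}(s/(2T),s)|\le\int_{J_s}\big(|s|\,|c_{F_x}(w,s)|+|\partial_wc_{F_x}(w,s)|\big)\,dw\le2\int_{J_s}|c_{\nabla F_x}(w,s)|\,dw.$$

Let $S\le8R$ be a power of two. For $S\le|s|<2S$, the intervals $J_s$ have total length at most $2$ and lie in $|w|\le S/R+1/S$. The Cauchy–Schwarz inequality and Parseval's relation give
$$\sum_{S\le|s|<2S}|\gamma_T(u,s)|\lesssim\min\big\{(S/R+1/S)^{1/2},\varepsilon(S)\big\}\le(S/R+1/S)^{1/4}\varepsilon(S)^{1/2}.$$
So the lags $|s|\ge S_0$ contribute $O(\varepsilon(S_0)^{1/2})$ to (3.3), uniformly in $u$, $\lambda$ and $T$.

For each of the finitely many other lags, $\gamma_T(u,s)\to c_f(u,s)$ uniformly in $u$. Finally, the Fourier series of $f(u,\cdot)$ converges uniformly in $(u,\lambda)$. Let first $T$ and then $S_0$ tend to infinity. ■

### 4.2 Reduction to the linear problem

For $g\in\mathcal G_{K,R}$ define, in the rounded version,
$$N_Tg(u,\lambda)=\max\Big\{\Big|U_{1/(2T)}g\Big(\frac n{2T},\lambda+\kappa\Big)\Big|:\ n\in\mathcal N_T(u),\ \kappa\in\{0,\tfrac12\}\Big\}.$$
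In the unrounded version put $N_Tg=|U_{1/(2T)}g|$. The next lemma bounds the quadratic expression $f_T$ in terms of these quantities.

**Lemma 4.2:** *Let $A\in\mathrm{Lip}(\alpha)$ with $\alpha<1$. There are functions $W_T^{K,K'}$ such that, uniformly on $\Omega$,*
$$|f_T-f|\le o(1)+2\sum_{K>R^{1/4}}\ \sum_{K'\le K}|W_T^{K,K'}|.\tag{4.1}$$
*For every finite measure $\nu$ on $\Omega$, every $q\ge1$ and every nonempty set $\mathcal T$ of integers in $[R,2R)$,*
$$\Big\|\max_{T\in\mathcal T}|W_T^{K,K'}|\Big\|_{L_q(\nu)}\lesssim K^{-\alpha}K'^{\,1/q-\alpha}\sup_{g\in\mathcal G_{K,R}}\Big\|\max_{T\in\mathcal T}N_Tg\Big\|_{L_q(\nu)}.\tag{4.2}$$

**Proof:** Take a Littlewood–Paley decomposition $A=\sum_KA_K$ on $\mathbb R\times\mathbb T$. Here $\|A_K\|_\infty\lesssim K^{-\alpha}$, and $A_K$ has Fourier support in $[-K,K]^2$. Define
$$W_T(B,B')=\sum_s\chi\Big(\frac s{4R}\Big)e(-\lambda s)\int B(v_s,\mu)\overline{B'(v_{-s},\mu)}\,e(\mu s)\,d\mu$$
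and $W_T^{K,K'}=W_T(A_K,A_{K'})$. The sum is finite, and $W_T(B',B)=\overline{W_T(B,B')}$. By (3.3), $f_T=W_T(A,A)+o(1)$.

Let $P=\sum_{K\le R^{1/4}}A_K$. Only the lags $|s|\le2R^{1/4}$ occur in $W_T(P,P)$. For these lags $|v_s-u|\lesssim R^{-3/4}$, while $|\partial_uP|\lesssim R^{1/4}$. Hence $W_T(P,P)=|P|^2+O(R^{-1/4})$. Since $P\to A$ uniformly, (4.1) follows.

For (4.2) introduce
$$V(x,\lambda,\tau)=\sum_s\chi\Big(\frac s{4R}\Big)e(-\lambda s)\int A_K(x+s\tau,\mu)\overline{A_{K'}(x-s\tau,\mu)}\,e(\mu s)\,d\mu,$$
and let $\tau=1/(2T)$. In the unrounded version, $W_T^{K,K'}=V(u,\lambda,\tau)$. In the rounded version, Remark 3.3 gives
$$W_T^{K,K'}=\frac12\sum_{n\in\mathcal N_T(u)}\big(V(n\tau,\lambda,\tau)+(-1)^nV(n\tau,\lambda+\tfrac12,\tau)\big).$$

Cut $[-1,1]$ into $2K'$ intervals $I$ of length $1/K'$, with centres $x_I$. For $x\in I$ and $v=x+s\tau$,
$$A_{K'}(x-s\tau,\mu)=\sum_{j\ge0}\frac{(2(x-x_I))^j}{j!}\,\partial_1^jA_{K'}(2x_I-v,\mu).$$
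Here $|2(x-x_I)|\le1/K'$, and $\|\partial_1^jA_{K'}\|_\infty\le(2\pi K')^j\|A_{K'}\|_\infty$ by Bernstein's inequality.

The function $A_K(v,\mu)\overline{\partial_1^jA_{K'}(2x_I-v,\mu)}$ has Fourier support in $[-2K,2K]^2$. The factor $\chi(s/(4R))$ acts on it by convolution in $\mu$ with a kernel of bounded $L_1$ norm. So there are $g_{I,j}\in\mathcal G_{K,R}$, independent of $x$ and $\tau$, with
$$|V(x,\lambda,\tau)|\lesssim(KK')^{-\alpha}\sum_{j\ge0}\frac{(2\pi)^j}{j!}\max_I|U_\tau g_{I,j}(x,\lambda)|,\qquad|x|\le1 .$$
Bound the maximum over $I$ by the $\ell_q$ norm and apply Minkowski's inequality in $j$. This gives (4.2). ■

### 4.3 Maximal estimates over the sample size

Put $Mg=\max_{R\le T<2R}N_Tg$.

**Proposition 4.3:** *Uniformly in $g\in\mathcal G_{K,R}$:*

*(i) $\|N_Tg\|_{L_2(\Omega)}\lesssim1$, and hence $\|Mg\|_{L_2(\Omega)}\lesssim R^{1/2}$.*

*(ii) For every $u\in(0,1)$, $\ \|Mg(u,\cdot)\|_{L_2(\mathbb T)}^2\lesssim K\log(2R)$.*

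*(iii) Under (R$_p$), $\|Mg\|_{L_p(\Omega)}^p\lesssim K^{p-2}$ in the unrounded version, and $\|Mg\|_{L_p(\Omega)}^p\lesssim(1+K/R)K^{p-2}$ in the rounded version.*

**Proof:** Write $c=c_g$. Then $\sum_s|c(v,s)|^2\le1$ for every $v$, and only $|s|\le8R$ occurs.

(i) In the unrounded version, Parseval's relation bounds the squared norm by $\int_{-4}^5\sum_s|c(v,s)|^2dv\le9$. In the rounded version it gives the bound
$$\frac CT\sum_{|n|\le2T}\sum_s\Big|c\Big(\frac{n+s}{2T},s\Big)\Big|^2\le\frac CT\sum_{|k|\le10T}\sum_s\Big|c\Big(\frac k{2T},s\Big)\Big|^2\lesssim1 .$$

(ii) Suppose first that $K<R$. Substitute $w=s\tau$, and note that $R/|s|\le1/(2|w|)$ for $\tau\in\Theta$ and $s\ne0$. For every $x$ this gives
$$R\int_\Theta\sum_s|c(x+s\tau,s)|^2d\tau\le1+\int_{1/(4R)\le|w|\le4}\sum_s|c(x+w,s)|^2\frac{dw}{2|w|}\lesssim\log(2R).$$
Apply (2.3) with $q=2$ and $J=[u-1/K,u+1/K]$, and integrate over $\lambda$.

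Now let $K\ge R$. We bound the maximum over $T$ by a sum. By Parseval's relation it suffices to show
$$\sum_{R\le T<2R}\sum_s|c(x_T+s/(2T),s)|^2\lesssim K\log(2R)\tag{4.3}$$
whenever $|x_T-u|\le1/R$. The lag $s=0$ contributes at most $R\le K$.

Cut $\mathbb R$ into intervals $J$ of length $1/K$. By Bernstein's inequality,
$$\sum_s\sup_{v\in J}|c(v,s)|^2\lesssim K\int_J\sum_s\big(|c|^2+K^{-2}|\partial_vc|^2\big)\,dv\lesssim1 .$$
Consider the lags $S\le|s|<2S$, where $S\le8R$ is a power of two. The points $x_T+s/(2T)$ lie within $2S/R$ of $u$, so they meet $O(KS/R)$ intervals $J$.

For given $J$ and $s$, the condition $x_T+s/(2T)\in J$ confines $s/(2T)$ to an interval of length $3/R$. Consecutive values of $s/(2T)$ differ by at least $S/(8R^2)$, so the condition holds for $O(R/S)$ values of $T$. Thus each $S$ contributes $O(K)$, which proves (4.3).

(iii) In the unrounded version, combine (2.2) with Lemma 2.1. In the rounded version, use (2.3) with $J=[u-\ell,u+\ell]$, where $\ell=1/K+1/R$. Integration over $\Omega$ and Lemma 2.1 give the bound $CK^2\ell K^{p-3}$. ■

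### 4.4 The resulting convergence theorem

**Theorem 4.4:** *Let $A\in\mathrm{Lip}(\alpha)$ with $\alpha<1$.*

*(a) If $\alpha>1/4$, then $f_T\to f$ in $L_2(\Omega)$.*

*(b) If $\alpha>1/2$, then for every $u\in(0,1)$ the set $\{\lambda:f_T(u,\lambda)\not\to f(u,\lambda)\}$ has Hausdorff dimension at most $2-2\alpha$. In particular, it is a null set.*

*(c) Assume (R$_p$). Then $f_T\to f$ almost everywhere on $\Omega$ provided that*
$$\alpha>\frac{p-1}{p+2}\quad\text{(rounded version)},\qquad\alpha>1-\frac2p\quad\text{(unrounded version)}.$$
*By [7], this holds unconditionally for $\alpha>5/12$ and $\alpha>4/11$, respectively.*

**Proof:** (a) Use Lemma 4.2 with $\mathcal T=\{T\}$, together with Proposition 4.3(i). We obtain
$$\|f_T-f\|_{L_2(\Omega)}\lesssim o(1)+\sum_{K>R^{1/4}}\sum_{K'\le K}K^{-\alpha}K'^{\,1/2-\alpha},$$
which tends to zero for $\alpha>1/4$.

For (b) and (c) put $W^*=\max_{R\le T<2R}|W_T^{K,K'}|$. Suppose that, for a finite measure $\nu$ and some $\epsilon>0$,
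$$\|W^*\|_{L_2(\nu)}\lesssim K^{-\epsilon}\qquad(K'\le K,\ R<K^4).\tag{4.4}$$
Each $K$ occurs with $O(\log^2(2K))$ pairs $(K',R)$. So the sum of $W^*$ over all these triples is finite $\nu$-almost everywhere. By (4.1), $f_T\to f$ then holds $\nu$-almost everywhere. It remains to verify (4.4).

(b) Suppose that the exceptional set, which is Borel, has dimension greater than some $d\in(2-2\alpha,1)$. By Frostman's lemma [9, Theorem 8.8], it carries a nonzero measure $\nu$ with $\nu(I)\le|I|^d$ for all arcs $I$. We regard $\nu$ as a measure on $\{u\}\times\mathbb T$.

The function $Mg(u,\cdot)$ is a maximum of moduli of trigonometric polynomials of degree at most $2K$. These are reproduced by the kernel $k(\lambda)=\sum_s\chi(s/(2K))e(\lambda s)$, which satisfies $|k(\lambda)|\lesssim K(1+K\|\lambda\|)^{-2}$. Hence $(Mg)^2\lesssim(Mg)^2*|k|$ and $|k|*\nu\lesssim K^{1-d}$. Proposition 4.3(ii) gives
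$$\|Mg\|_{L_2(\nu)}^2\lesssim K^{2-d}\log(2R).$$
By (4.2) and $\alpha>1/2$, we get $\|W^*\|_{L_2(\nu)}\lesssim K^{1-d/2-\alpha}\log^{1/2}(2R)$. The exponent of $K$ is negative, so (4.4) holds. This contradicts the choice of $\nu$.

(c) Let $\nu$ be Lebesgue measure, and note that $1/p\le1-2/p$. In the unrounded version, (4.2) with $q=p$ and Proposition 4.3(iii) give
$$\|W^*\|_{L_2}\le\|W^*\|_{L_p}\lesssim(KK')^{1-2/p-\alpha},$$
which implies (4.4). The same bound holds in the rounded version if $K\le R$. It suffices there too, because $1-2/p\le(p-1)/(p+2)$ for $p\le4$.

In the rounded version with $K>R$, parts (iii) and (i) of Proposition 4.3 give
$$\|W^*\|_{L_2}\lesssim(KK')^{-\alpha}\min\big\{K'^{\,1/p}K^{1-1/p}R^{-1/p},\ (K'R)^{1/2}\big\}.$$
Take the geometric mean of the two terms, with weights $p/(p+2)$ and $2/(p+2)$. The powers of $R$ cancel, and the minimum is at most
$$K^{(p-1)/(p+2)}K'^{\,2/(p+2)}\le(KK')^{(p-1)/(p+2)}.$$
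Again (4.4) follows. ■

## 5 Examples of divergence

The examples have the form $A=1+\vartheta b$, where $b$ is real, even in frequency and zero for $u\notin(0,1)$. For small $\vartheta$ the function $A$ is strictly positive.

Write $Q_T(A)=f_T-f$. This is a quadratic form in $A$, and Definition 3.2 gives
$$Q_T(1+\vartheta b)=2\vartheta\,D_Tb+\vartheta^2Q_T(b),\tag{5.1}$$
where
$$D_Tb(u,\lambda)=\sum_sc_b(v_s,s)\cos(2\pi\lambda s)-b(u,\lambda).$$
Only $|s|\le2T+2$ occurs in this sum. We extend $D_T$ linearly to complex even functions. It commutes with taking real and imaginary parts.

We shall use a standard criterion. If $0<\alpha<1$ and
$$\|B_R\|_\infty+R^{-1}\|\nabla B_R\|_\infty=O(R^{-\alpha}),\tag{5.2}$$
then $\sum_RB_R$ is Hölder of order $\alpha$. To see this, split the sum at $R=|z-z'|^{-1}$.

### 5.1 A chirp with a moving focus

Fix a smooth $\phi$ with compact support in $(0,1)$, symmetric about $1/2$, with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]$. Put $\Phi(y)=\int\phi(w)e(wy)\,dw$, so that $\Phi(0)\ge1/2$.

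Let $\eta>0$ be a small constant. Take $u_0\in[0,1]$, a real $\mu_0$ and a bandwidth $h$ with $1/(\eta R)\le h\le\eta$. Define
$$\beta_0(v,\mu)=\phi(v)\,\phi\Big(\frac{\mu-\mu_0}h\Big)\,e\big(\eta Rv-2R(v-u_0)(\mu-\mu_0)\big),$$
periodized in $\mu$, and put $\beta(v,\mu)=\beta_0(v,\mu)+\beta_0(v,-\mu)$. Then $|\nabla^j\beta|\lesssim R^j$ for $j=0,1,2$.

We call $\beta$ a *chirp* with parameters $(R,h,u_0,\mu_0)$. Its *target* is the set of $(u,\lambda)\in\Omega$ with
$$|u-u_0|\le\delta,\qquad\mu_0+\frac\eta2-\delta\le\lambda\le\mu_0+\frac\eta2\pmod1,\qquad\text{where }\ \delta=\frac{\eta^2}{8hR}.$$

**Lemma 5.1:** *If $\eta$ is small enough, the following holds for every chirp. For each $(u,\lambda)$ in the target with $\|2\lambda\|\ge1/(\eta R)$, there is an integer $T\in[R,R+\eta/h]$ such that*
$$|D_T\beta(u,\lambda)|\ge hR/8 .$$

**Proof:** The constants in this proof do not depend on $\eta$. Put $\omega_T=\mu_0+\eta R/(2T)$; this will be the frequency of the focus. Let $T$ run from $R$ to $R+\lfloor\eta/h\rfloor\le2R$. Then $\omega_T$ decreases from $\mu_0+\eta/2$ by at least $\delta$, in steps of at most $\eta/(2R)$. So we can choose $T$ with $|\omega_T-\lambda|\le\eta/R$.

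We have $c_\beta(v,s)=c_0(v,s)+c_0(v,-s)$, where
$$c_0(v,s)=h\,\phi(v)\,e(\eta Rv+\mu_0s)\,\Phi\big(h(s-2R(v-u_0))\big).$$
Only $|s|\le6R$ matters.

In $c_0(v_s,-s)$, the argument of $\Phi$ is
$$-h(1+R/T)s+2hR(u_0-u)+O(h).$$
As $\Phi$ decays rapidly, $\sum_s|c_0(v_s,-s)|=O(1)$.

In $c_0(v_s,s)$, the argument of $\Phi$ is
$$hs(T-R)/T+2hR(u_0-u)+O(h)=O(\eta).$$
The phase is
$$\eta Rv_s+\mu_0s=\eta Ru+\omega_Ts+O(\eta)=\eta Ru+\lambda s+O(\eta).$$
Since $1/R\le\eta$, it follows that
$$c_0(v_s,s)=h\,\Phi(0)\,e(\eta Ru)\,\phi\Big(u+\frac s{2T}\Big)e(\lambda s)+O(\eta h).$$

Now $e(\lambda s)\cos(2\pi\lambda s)=\frac12(1+e(2\lambda s))$. A Riemann sum and a partial summation give
$$\sum_s\phi\Big(u+\frac s{2T}\Big)=2T\Phi(0)+O(1),\qquad\sum_s\phi\Big(u+\frac s{2T}\Big)e(2\lambda s)=O(\|2\lambda\|^{-1})=O(\eta R).$$
Using $|\beta|\le2$ and $1\le\eta hR$, we conclude that
$$|D_T\beta(u,\lambda)|\ge hT\,\Phi(0)^2-C\eta hR\ge\big(\tfrac14-C\eta\big)hR .$$
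This is at least $hR/8$ for small $\eta$. ■

From now on $\eta$ is fixed.

The lemma explains the critical exponents. A chirp is amplified by a factor of order $hR$ on a square of side about $1/(hR)$, and there is room for about $1/h$ chirps in disjoint bands. Their targets can cover the plane when $1/h\approx(hR)^2$, that is, when $hR\approx R^{1/3}$. They can cover a line when $1/h\approx hR$, that is, when $hR\approx R^{1/2}$.

### 5.2 Random superposition

For each large $R$ take finitely many chirps $\beta_{R,i}$ with a common bandwidth $h=h_R$. Put
$$B_R=\frac1{hR}\sum_i\big(\theta_{R,i}\operatorname{Re}\beta_{R,i}+\theta'_{R,i}\operatorname{Im}\beta_{R,i}\big),$$
where all coefficients are independent and uniform on $[-1,1]$. The randomness saves us from estimating the interference between different chirps.

**Lemma 5.2:** *Suppose that (5.2) holds almost surely, for some $\alpha\in(0,1)$. Let $\nu$ be a probability measure on $\Omega$. Suppose that $\nu$-almost every point has $\|2\lambda\|>0$ and lies in one of the targets for infinitely many $R$. Then there is a strictly positive $A\in\mathrm{Lip}(\alpha)$ with $f_T\not\to f$ at $\nu$-almost every point.*

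**Proof:** Let $b=\sum_RB_R$, and fix a point $z$ with the two stated properties. By Lemma 5.1 there are $T_k\to\infty$ such that
$$D_{T_k}b(z)=a_k\theta_k+Y_k .$$
Here $\theta_k$ is one of the coefficients, $Y_k$ is independent of $\theta_k$, and $a_k$ is a constant with $|a_k|\ge1/16$. Hence $P\{|D_{T_k}b(z)|\le\epsilon\}\le16\epsilon$ for all $k$ and all $\epsilon>0$. By Fatou's lemma, $P\{D_Tb(z)\to0\}=0$.

By Fubini's theorem we can fix a realization $b\in\mathrm{Lip}(\alpha)$ such that $D_Tb(z)\not\to0$ for $\nu$-almost every $z$. At such a point, (5.1) tends to zero for at most one $\vartheta\ne0$, since two such values would allow us to eliminate $Q_T(b)$. By Fubini's theorem again, almost every small $\vartheta$ gives the required $A=1+\vartheta b$. ■

### 5.3 Divergence on large sets

**Theorem 5.3:**

*(a) There is a strictly positive $A\in\mathrm{Lip}(1/3)$ such that $f_T(u,\lambda)$ has no limit for almost every $(u,\lambda)\in\Omega$.*

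*(b) For every $u\in(0,1)$ there is a strictly positive $A\in\mathrm{Lip}(1/2)$ such that $f_T(u,\lambda)\not\to f(u,\lambda)$ for almost every $\lambda$.*

*(c) For every $u\in(0,1)$ and $1/2<\alpha<1$ there is a strictly positive $A\in\mathrm{Lip}(\alpha)$ such that $\{\lambda:f_T(u,\lambda)\not\to f(u,\lambda)\}$ has Hausdorff dimension exactly $2-2\alpha$.*

**Proof:** (a) Take $h=R^{-2/3}$ and $N=\lceil1/\delta\rceil\asymp R^{1/3}$. Use the $N^2$ chirps with
$$\mu_0=\frac i{N^2},\qquad u_0=\frac{i\bmod N}{N},\qquad0\le i<N^2 .$$
The values of $u_0$ have spacing $1/N\le\delta$. For each of them, the corresponding values of $\mu_0$ go round $\mathbb T$ with spacing $1/N$. So the targets cover $\Omega$.

Each frequency lies in the support of $O(1+hN^2)=O(1)$ chirps. Since $hR=R^{1/3}$, condition (5.2) holds with $\alpha=1/3$. Lemma 5.2 gives $f_T\not\to f$ almost everywhere. By Theorem 4.4(a), a subsequence does converge to $f$ almost everywhere. Hence the full sequence has no limit, almost everywhere.

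(b) Take $h=R^{-1/2}$ and $N=\lceil1/\delta\rceil\asymp R^{1/2}$. Use the chirps with $u_0=u$ and $\mu_0=i/N$, $0\le i<N$. Their targets cover $\{u\}\times\mathbb T$, and each frequency lies in $O(1+hN)=O(1)$ supports. So (5.2) holds with $\alpha=1/2$. Apply Lemma 5.2 to Lebesgue measure on $\{u\}\times\mathbb T$.

(c) Put $d=2-2\alpha$, $h=\eta$ and $N=\lfloor R^d/\log R\rfloor$. Again take $u_0=u$ and $\mu_0=i/N$, $0\le i<N$.

Now the supports overlap heavily. Apply Hoeffding's inequality at the $O(R^4)$ points of a grid of mesh $R^{-2}$. With probability at least $1-1/R$, at all these points,
$$|B_R|+R^{-1}|\nabla B_R|\le CR^{-1}\sqrt{N\log R}\le CR^{-\alpha}.$$
Between grid points the left side changes by $O(NR^{-2})=O(R^{-1})$. By the Borel–Cantelli lemma, (5.2) holds almost surely.

On the line $\{u\}\times\mathbb T$, the targets form a set $E_R$ of $N$ equally spaced arcs, each of length $\eta/(8R)$. Choose a sequence $R_k$ with $\log R_{k-1}/\log R_k\to0$, starting from a large value, and write $N_k$ for the corresponding $N$. Each arc of level $k-1$ contains at least $m_k\asymp N_k/R_{k-1}$ arcs of level $k$. These are separated by gaps of at least $\epsilon_k=1/(2N_k)$. The standard bound for such Cantor sets [8, Example 4.6] gives
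$$\dim\bigcap_kE_{R_k}\ \ge\ \liminf_k\frac{\log(m_2\cdots m_{k-1})}{-\log(m_k\epsilon_k)}\ \ge\ d .$$

Take positive numbers $d_j<d$ increasing to $d$. By Frostman's lemma, the intersection carries probability measures $\nu_j$ with $\nu_j(I)\le C_j|I|^{d_j}$. Apply Lemma 5.2 to $\nu=\sum_{j\ge1}2^{-j}\nu_j$, which has no atoms. The exceptional set has full measure for every $\nu_j$, so its dimension is at least $d$. Theorem 4.4(b) gives equality. ■

### 5.4 Divergence in mean square

Here we use the quadratic term in (5.1).

**Theorem 5.4:** *There is a strictly positive $A\in\mathrm{Lip}(1/4)$ such that $f_T\not\to f$ in $L_2(\Omega)$.*

**Proof:** For $|\mu|\le1/2$ put $\psi(\mu)=\phi(\mu+1/2)$ and
$$b_R(v,\mu)=R^{-1/4}\phi(v)\,\psi(\mu)\cos(2\pi Rv\mu).$$
These functions satisfy (5.2) with $\alpha=1/4$. Let $\Psi(y)=\int\psi(\mu)^2e(\mu y)\,d\mu$. At $T=R$, the transfer function $b_R$ has covariances
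$$\tfrac14R^{-1/2}\phi(v_s)\phi(v_{-s})\big[\Psi(0)+\Psi(2s)+\Psi(s+n)+\Psi(s-n)\big],$$
where $n=R(v_s+v_{-s})=2uR+O(1)$.

Let $3/8\le u\le5/8$ and $R/16\le|s|\le R/8$. For large $R$ both factors $\phi$ equal $1$, and the last three terms in the bracket tend to zero uniformly. So about $R/8$ covariances have size $\gtrsim R^{-1/2}$. Since also $b_R^2\to0$ uniformly, Parseval's relation gives $\|Q_R(b_R)\|_{L_2(\Omega)}\ge c>0$ for large $R$.

Put $A=1+\vartheta\sum_R\theta_Rb_R$, with $\vartheta>0$ small and independent $\theta_R$ uniform on $\{-1,0,1\}$. For any real $A'$,
$$Q_R(A'+\vartheta b_R)+Q_R(A'-\vartheta b_R)-2Q_R(A')=2\vartheta^2Q_R(b_R).$$
Conditioning on the other coefficients, we see that $\|Q_R(A)\|_{L_2(\Omega)}\ge\vartheta^2c/2$ with probability at least $1/3$, for each large $R$. Therefore, with probability at least $1/3$, this happens for infinitely many $R$. ■

**Remark 5.5** The condition $\alpha>1/2$ in Dahlhaus' mean-square theorem at a fixed time, equation (3.5) of [13], is also sharp. For each large $R$ take the chirp with parameters $(R,\eta,u,1/4)$. By Lemma 5.1, the real or the imaginary part $b_R$ of $R^{-1/2}\beta$ satisfies $\|D_Tb_R(u,\cdot)\|_{L_2(\mathbb T)}\ge c$ for some $T\in\{R,R+1\}$.

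Let $b=\sum_R\pm b_R\in\mathrm{Lip}(1/2)$, with independent random signs. For each $R$, the same bound holds for $b$ with probability at least $1/2$. So it holds infinitely often for some choice of signs. By (5.1), mean-square convergence at time $u$ then fails for at least one of $1+\vartheta b$ and $1-\vartheta b$.

**Remark 5.6** We have not determined the exact threshold for convergence almost everywhere in the plane. By Theorems 4.4(c) and 5.3(a), it lies in $[1/3,5/12]$ for the rounded spectrum and in $[1/3,4/11]$ for the unrounded one.

If (R$_p$) holds for all $p>3$, then the unrounded spectrum converges almost everywhere for every $A\in\mathrm{Lip}(\alpha)$ if and only if $\alpha>1/3$. Under the same hypothesis, the rounded threshold lies in $[1/3,2/5]$. This remaining gap comes only from the factor $1+K/R$ in Proposition 4.3(iii), that is, from components of $A$ which oscillate in time faster than the sampling rate.

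## References

[1] S. Birr, H. Dette, M. Hallin, T. Kley, S. Volgushev, On Wigner–Ville spectra and the unicity of time-varying quantile-based spectral densities, arXiv:1611.07253.

[2] A. Bitter, R. Stelzer, B. Ströh, Continuous-time locally stationary time series models, arXiv:2104.13796.

[3] L. Carleson, Some analytic problems related to statistical mechanics, *in* "Euclidean Harmonic Analysis", Lecture Notes in Math. 779, pp. 5–45, Springer, 1980.

[4] B. E. J. Dahlberg, C. E. Kenig, A note on the almost everywhere behavior of solutions to the Schrödinger equation, *in* "Harmonic Analysis", Lecture Notes in Math. 908, pp. 205–209, Springer, 1982.

[5] R. Dahlhaus, On the Kullback–Leibler information divergence of locally stationary processes, *Stoch. Proc. Appl.* **62** (1996), 139–168.

[6] R. Dahlhaus, Locally stationary processes, arXiv:1109.4174.

[7] C. Demeter, S. Wu, Restriction and decoupling estimates for the hyperbolic paraboloid in $\mathbb R^3$, arXiv:2505.09037.

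[8] K. Falconer, "Fractal Geometry: Mathematical Foundations and Applications", 2nd ed., Wiley, Chichester, 2003.

[9] P. Mattila, "Geometry of Sets and Measures in Euclidean Spaces", Cambridge University Press, 1995.

[10] M. H. Neumann, R. von Sachs, Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra, *Ann. Statist.* **25** (1997), 38–76.

[11] K. M. Rogers, A local smoothing estimate for the Schrödinger equation, *Adv. Math.* **219** (2008), 2105–2122.

[12] K. M. Rogers, A. Vargas, L. Vega, Pointwise convergence of solutions to the nonelliptic Schrödinger equation, *Indiana Univ. Math. J.* **55** (2006), 1893–1906.

[13] R. von Sachs, K. Schneider, Wavelet smoothing of evolutionary spectra by nonlinear thresholding, *Appl. Comput. Harmon. Anal.* **3** (1996), 268–282.

[14] E. M. Stein, On limits of sequences of operators, *Ann. of Math.* **74** (1961), 140–170.

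[15] A. Zygmund, "Trigonometric Series", Vol. I, 2nd ed., Cambridge University Press, 1959.

[16] Fourier restriction for the hyperbolic paraboloid in three dimensions, Preprint, arXiv:2612.41542.
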